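\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\cov}{\rhd}
\setlist[enumerate]{label=(\roman*)}

\title{Ordering by Covering: Sequencing Guarantees for Multi-Application Transactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When several blockchain applications rank the transactions that call them, their rankings can be impossible to satisfy together. The \emph{unanimity override} rule of \citet{canidio} protects transactions that call only one application with ordering preferences, and transactions gated at the top or bottom of the order. It leaves the other multi-application transactions exposed, sometimes more than priority-fee ordering does. I extend the guarantees to these transactions in the same model, in which interactions are declared in advance and censorship is impossible. Say that $x$ \emph{covers} $y$ if the applications they share unanimously prefer $x$, and $x$ holds the highest rank, assumed to be announced, at every other application that ranks it. I give two deterministic polynomial-time rules that execute $x$ first whenever $x$ covers $y$, even if an attacker sets the default order, deploys applications, and injects transactions. The first keeps every guarantee of unanimity override. Moreover, if the default order is by priority fee, reversing a unanimous comparison between two honest transactions takes a transaction that outbids one of them. The second rule sometimes departs from unanimity, but it lets a transaction be overtaken at an application only if a lower-ranked transaction at that application outbids it. Against an attacker who can craft any transaction, each rule is optimal in its class. A rule that follows unanimity on all acyclic blocks lets every non-covering unanimous pair be front-run in some block, at any fee. A rule with the second rule's fee protection can guarantee only the covering pairs and the pairs whose lower transaction is ranked last by all its applications, and the second rule guarantees both kinds.
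\end{abstract}

\section{Introduction}

Many blockchain applications work only if their transactions execute in a particular order. An auction needs the highest bid to arrive first, and an exchange needs cancellations to arrive before the orders that would fill against them. A chain can ask each application for a ranking of the transactions that call it. But one transaction may call several applications, so the rankings overlap, and the chain must sometimes choose which to disregard.

\citet{canidio} proposes \emph{unanimity override}. Two transactions are ordered as their shared applications unanimously prefer. Cycles are broken by demoting transactions, and a default order, such as the order of priority fees, settles what remains. His main results protect two kinds of transaction against an attacker: those that call a single opinionated application, and those that are \emph{gated}, so that the attacker cannot rank above them (or below them). He also shows that no rule can satisfy all preferences involving any other transaction.

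This leaves two gaps. First, the impossibility result concerns protecting a transaction against all rivals at once, and does not say which rivals it can be protected against. Under unanimity override, two injected transactions can let an attacker permute at will any number of transactions that two applications rank identically. Second, a transaction outside the guarantees can be worse off than under priority-fee ordering, because it can be overtaken by an attacker who never outbids it.

In this paper I address both gaps with one relation. A transaction $x$ \emph{covers} $y$ if their shared applications unanimously prefer $x$, and $x$ has the highest possible rank at each opinionated application that it calls and $y$ does not. A single-opinion transaction covers everything it outranks. So does a transaction that is ranked first by all its applications. Covering also reaches transactions outside the known guarantees. A bundle of bids in several auctions covers any bundle that bids less in each of them. A bid sent together with top-ranked cancellations on any number of markets covers every lower bid.

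Covering is transitive, so all covering comparisons can be enforced together. Both of my rules lock them in first. They then go through a list of further comparisons and lock each one that creates no cycle.

The first rule, \emph{unanimity locking}, lists the unanimous comparisons. It agrees with unanimity override on blocks without unanimity cycles, keeps all of its guarantees, and adds the covering guarantee (Proposition~\ref{prop:unanimity}). It also puts a price on griefing. If the default order is by fee, an attacker can reverse a unanimous comparison between two honest transactions only with a transaction that outbids one of them. A variant gives up this price and polynomial running time, and instead limits an attacker with $f$ transactions to disturbing $f$ transactions of an acyclic block (Proposition~\ref{prop:disturb}).

The second rule, \emph{preference locking}, lists all application preferences, unanimous or not. It enforces covering, and it gives every transaction the protection that it has under priority-fee ordering: a transaction is overtaken at an application only if something ranked below it there pays more (Proposition~\ref{prop:preference}). It satisfies all applications whenever some order does. When applications disagree, however, it may override an acyclic unanimity relation, and it keeps the gating guarantees in a narrower form. Both concessions are forced by the fee protection.

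I then prove matching limits. Among rules that follow unanimity on acyclic blocks, I identify exactly which pairs can be made immune to front-running, for any attacker whose reach is known. For an attacker who can craft any transaction, these are the covering pairs. Every other unanimous pair can be front-run in some block at the lowest possible fee (Proposition~\ref{prop:limit-u}). Cheap front-running is thus a consequence of following unanimity, and no choice of fallback removes it. Among rules with the fee protection, and against the same unrestricted attacker, preference locking guarantees every pair that any of them guarantees (Proposition~\ref{prop:limit-d}).

Like \citet{canidio}, I assume that transactions cannot be censored and that their interactions are known before execution. The rules use one further input: each application that has a highest rank announces it.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:locking} defines covering and the two rules. Section~\ref{sec:guarantees} states the threat model and the guarantees. Section~\ref{sec:limits} establishes their limits. Proofs are collected in the appendix.

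\paragraph{Literature.} The model, the threat model, and the use of the algorithm of \citet{kahn} to complete the order all come from \citet{canidio}, whose guarantees are the strongest I know of in this model. He asks whether demotion rules that use the topology of the cycles could restrict the attacker further. Example~3 below shows that no selection of transactions to demote achieves the covering guarantee.

The other close work is the Monotone Priority System of \citet{durvasula}. There, contracts assign integer priorities to calls, and a call can have no higher priority than the calls it makes. This restriction rules out conflicts in advance, whereas the rankings here are arbitrary. His extension axiom says that wrapping a call cannot evade a constraint on it. Lemma~\ref{lem:cover}(iii) is the analogous property of covering.

Two ideas come from social choice. Covering adapts a relation that goes back to \citet{gillies}, under which $x$ covers $y$ if $x$ beats $y$ and whatever beats $x$ also beats $y$; see \citet{duggan} for its variants. Locking comparisons one by one unless they close a cycle is the ranked-pairs method of \citet{tideman}. \citet{vafadar} and \citet{ramseyer} apply ranked pairs to fair transaction ordering, with comparisons sorted by the number of validators that support them. I lock covering first and sort the rest by fee. The point of this combination is that a cheap transaction can be removed from any path of locked comparisons, and so cannot influence the decisions made before its turn.

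\section{The model}\label{sec:model}

Let $\mathbb X$ be the set of possible transactions. A block is a finite set $X\subset\mathbb X$ of size $n$, with a strict \emph{default order}. I say that $x$ \emph{outbids} $y$ if it is ahead of $y$ in the default order. This is literal when the default order is by priority fee, but the results hold for any default order.

Each application $a_t$ ranks the transactions that validly interact with it by a real-valued function $U_t$, and wants higher values to execute earlier. An application is \emph{opinionated} if $U_t$ is not constant. The others never rank a pair strictly, so I leave them out of the notation. Let $T(x)$ be the finite set of opinionated applications that $x$ interacts with. The transaction $x$ is \emph{no-opinion}, \emph{single-opinion}, or \emph{multi-opinion} according to whether $T(x)$ has zero, one, or more elements. A transaction $\bar y$ \emph{extends} $y$ if $T(y)\subseteq T(\bar y)$ and $U_t(\bar y)=U_t(y)$ for all $t\in T(y)$.

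A transaction $x$ is \emph{top} at $t\in T(x)$ if $a_t$ ranks no possible transaction above it, and \emph{bottom} at $t$ if $a_t$ ranks none below it. It is \emph{gated above} if it is top at every $t\in T(x)$, and \emph{gated below} if it is bottom at every $t\in T(x)$. I assume that the protocol can recognize top ranks.\footnote{If an application does not announce its highest rank, the rules can treat no transaction as top there. The proofs of Lemmas~\ref{lem:cover}--\ref{lem:blockers} and Propositions~\ref{prop:unanimity}--\ref{prop:preference} go through with this reading of ``top'' in the definition of covering, except for the claim about gated transactions in Lemma~\ref{lem:cover}(iv), which the others do not use.}

Write $x\to y$, and call $(x,y)$ a \emph{comparison}, if $U_t(x)>U_t(y)$ for some $t\in T(x)\cap T(y)$. The comparison is \emph{unanimous}, written $x\succ_u y$, if $x\to y$ holds and $y\to x$ does not. A \emph{rule} maps the applications' rankings, the block, and the default order to a strict total \emph{execution order} $\succ_e$. It \emph{enforces} $(x,y)$ if $x\succ_e y$.

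Two natural requirements on a rule organize the results.

\begin{defn}
A rule \emph{follows unanimity} if it enforces every unanimous comparison in every block on which $\succ_u$ is acyclic.

A rule is \emph{default-safe} if the following holds in every block, for every $x$ and every $t\in T(x)$: if $x$ outbids all the transactions that $a_t$ ranks below it, then $x$ executes before all of them.
\end{defn}

The first requirement is the principle behind unanimity override. The second says that adopting the rule exposes no transaction at an application where the default order would have protected it.

\section{Covering and locking}\label{sec:locking}

\begin{defn}[Covering]
$x$ \emph{covers} $y$, written $x\cov y$, if $x\to y$ and, at every $t\in T(x)$ at which $x$ is not top, $t\in T(y)$ and $U_t(y)\le U_t(x)$.
\end{defn}

Equivalently, $x\succ_u y$ and $x$ is top at every application in $T(x)\setminus T(y)$. Whether $x$ covers $y$ does not depend on the rest of the block.

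\begin{lemma}[covering]\label{lem:cover}
\leavevmode
\begin{enumerate}
\item If $z\to x$ and $x\cov y$, then $z\to y$.
\item Covering is transitive, acyclic, and contained in $\succ_u$.
\item If $x\cov y$ and $\bar y$ extends $y$, then $x\cov\bar y$.
\item If $x$ is single-opinion or gated above, and $x\to y$, then $x\cov y$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:cover}.

\subsection{The algorithm}

The \emph{locking procedure} takes a block and a list of comparisons within it.
\begin{enumerate}[label=\arabic*.]
\item Let $L$ be the set of all covering comparisons in the block, viewed as a directed graph.
\item Take the listed comparisons in turn. \emph{Reject} $(x,y)$ if $L$ contains a path from $y$ to $x$. Otherwise \emph{accept} it and add it to $L$.
\item Build the execution order by Kahn's algorithm. Among the unscheduled transactions with no unscheduled predecessor in $L$, schedule the one that comes first in the default order, and repeat.
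\end{enumerate}
There are fewer than $n^2$ comparisons, so the procedure runs in polynomial time.

\begin{lemma}[locking]\label{lem:lock}
For any list:
\begin{enumerate}
\item $L$ remains acyclic, every covering comparison is enforced, and a listed comparison is enforced if and only if it is accepted;
\item a no-opinion transaction is preceded only by transactions that outbid it;
\item if the list begins with a sequence $E$ of comparisons within a subset $Y\subseteq X$, then the decisions on $E$ are those that the procedure makes on the block $Y$ with the list $E$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:lock}. The two rules differ only in their lists.

\medskip
\noindent\textbf{Unanimity locking.} List the unanimous comparisons. Sort them by the default position of whichever of the two transactions comes later, earliest first. Break ties by the default position of the other transaction.

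\medskip
\noindent\textbf{Preference locking.} Take the multi-opinion transactions in default order. For each such $x$, list all comparisons $x\to y$, in any order.

\medskip
Preference locking need not list the comparisons out of a single-opinion transaction, because they are covering comparisons. The next lemma describes its outcome.

\begin{lemma}[blockers]\label{lem:blockers}
Under preference locking, every transaction $x$ in the block has a set $H(x)$ of multi-opinion transactions such that:
\begin{enumerate}
\item every member of $H(x)$ outbids $x$ and executes before $x$;
\item $H(x)$ is determined by $x$ and the sequence, in default order, of the multi-opinion transactions that outbid $x$;
\item if $x\to y$, then $y\succ_e x$ if and only if $y$ belongs to $H(x)$ or covers a member of $H(x)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:blockers}. The idea is that, until a transaction's turn comes, all locked comparisons leaving it are covering comparisons. Whatever is locked ahead of it is then also locked ahead of everything it covers, so any path through it has a shortcut.

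\subsection{Examples}

Recall how unanimity override treats a strongly connected component of $\succ_u$. It repeatedly demotes the multi-opinion transaction that is last in the default order among those lying on a cycle of undemoted transactions. The demoted transactions execute after the rest of the component, in default order.

\medskip
\noindent\emph{Example 1.} Transactions $x_1,\dots,x_k$ each call exactly two applications, $a$ and $b$, and both rank them strictly in this order. An attacker deploys an application $M$ and injects two transactions. The first, $z_1$, calls $a$ and $M$, and $a$ ranks it below every $x_i$. The second, $z_2$, calls $b$ and $M$, and $b$ ranks it above every $x_i$. Let $M$ prefer $z_1$ to $z_2$. Then $x_i\succ_u z_1\succ_u z_2\succ_u x_i$ for each $i$. If $z_1$ and $z_2$ head the default order, unanimity override demotes every $x_i$. An attacker who sets the default order can therefore have them executed in any order. Both locking rules execute them as $x_1,\dots,x_k$, because $x_i\cov x_j$ for $i<j$.

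\medskip
In the remaining examples, $(\alpha,\beta)$ denotes a transaction with rank $\alpha$ at $a$ and $\beta$ at $b$. A dash means no interaction.

\medskip
\noindent\emph{Example 2.} Let $x=(3,1)$, $y=(1,3)$, $z_a=(2,-)$, and $z_b=(-,2)$, with default order $y,x,z_a,z_b$. The applications disagree on $x$ and $y$, and
\[
x\succ_u z_a\cov y\succ_u z_b\cov x .
\]
The execution orders are as follows.
\begin{center}
\begin{tabular}{lcc}
 & without $z_b$ & with $z_b$\\ \hline
unanimity override & $x,\ z_a,\ y$ & $z_a,\ y,\ z_b,\ x$\\
unanimity locking & $x,\ z_a,\ y$ & $z_b,\ x,\ z_a,\ y$\\
preference locking & $z_a,\ y,\ x$ & $z_a,\ y,\ z_b,\ x$
\end{tabular}
\end{center}
Under unanimity override, injecting $z_b$ at the lowest fee reverses the unanimous comparison $(x,z_a)$. Under either locking rule it leaves the order of the other three transactions alone. The block without $z_b$ also shows that the two requirements of Section~\ref{sec:model} are incompatible in general. Following unanimity puts $x$ before $y$, and default-safety puts $y$ before $x$.

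\medskip
\noindent\emph{Example 3.} Keep $z_a=(2,-)$ and $z_b=(-,2)$, and let
\[
x_1=(4,1),\quad x_2=(3,0),\quad y_1=(1,4),\quad y_2=(0,3).
\]
Then $x_i\succ_u z_a\succ_u y_j\succ_u z_b\succ_u x_i$ for all $i,j$. Any way of breaking these cycles by demoting multi-opinion transactions must demote both $x_1$ and $x_2$, or both $y_1$ and $y_2$. If $x_2$ outbids $x_1$ and $y_2$ outbids $y_1$, it reverses one of the covering comparisons $x_1\cov x_2$ and $y_1\cov y_2$.

\section{Threat model and guarantees}\label{sec:guarantees}

The threat model is that of \citet{canidio}. The attacker can craft the transactions in a set $R\subseteq\mathbb X$, its \emph{reach}, and owns a subset $C\subseteq X\cap R$ of a baseline block $X$. A strategy $\sigma$ may deploy applications, inject fresh transactions from $R$, replace members of $C$ by fresh extensions in $R$, and change the default order. Fresh means not in $X$. Write $\bar y$ for the replacement of $y$, with $\bar y=y$ if $y$ is not replaced. Write $X^\sigma$ for the attacked block and $\succ_e^\sigma$ for its execution order.

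The attacker cannot remove or alter anyone else's transactions. The sets $\mathbb X$ and $R$ already include the transactions that call applications the attacker may deploy, and no baseline transaction calls such an application. An attack therefore does not change the relations $\to$, $\succ_u$, and $\cov$ between given transactions.

Every member of $R$ has arbitrarily many copies in $R$ with the same ranks, and the reach has three further properties.
\begin{enumerate}[label=(R\arabic*)]
\item For $z\in R$ and $t\in T(z)$, some $w\in R$ has $T(w)=\{t\}$ and $U_t(w)=U_t(z)$.
\item For $z,w\in R$ with $T(z)\cap T(w)=\varnothing$, some $v\in R$ extends both and has $T(v)=T(z)\cup T(w)$.
\item The attacker can deploy an application $M$ and craft $m_1,m_0$ with $T(m_1)=T(m_0)=\{M\}$ and $U_M(m_1)>U_M(m_0)$.
\end{enumerate}
The first two are Canidio's decomposition and bundling assumptions, with the bundle calling nothing else. The third spells out the power to deploy applications. The guarantees of this section use only (R1), and only for (G2) and (G3) below.

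A \emph{target pair} is a unanimous comparison $(x,y)$ that the rule enforces in the baseline. An attack on it leaves $x$ in place, and succeeds if $\bar y\succ_e^\sigma x$. It is \emph{front-running} if $y\in C$ and \emph{griefing} otherwise.

\subsection{The guarantees of unanimity locking}

Call $S\subseteq X$ a \emph{gated region} if $\succ_u$ is acyclic on $S$ and, under every strategy, no transaction in $X^\sigma\setminus S$ is unanimously ranked above a member of $S$. Define a \emph{bottom-gated region} in the same way, with ``below'' for ``above''. Propositions~2--4 and~6 of \citet{canidio} say that unanimity override has the following properties, for every $x\in X$ and every strategy that does not replace $x$.
\begin{enumerate}[label=(G\arabic*)]
\item If $x$ is single-opinion, $z\in X^\sigma$, and $x\to z$, then $x\succ_e^\sigma z$.
\item If $x$ is in a gated region, $z\in X$, and $x\succ_u z$, then $x\succ_e^\sigma\bar z$.
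\item If $x$ is in a bottom-gated region, $z\in X$, and $z\succ_u x$, then $\bar z\succ_e^\sigma x$.
\item If $x$ is no-opinion, only transactions that outbid $x$ execute before it.
\end{enumerate}

\begin{proposition}[unanimity locking]\label{prop:unanimity}
Unanimity locking has the following properties.
\begin{enumerate}
\item It enforces every covering comparison in every block. In particular, if $x,y\in X$ and $x\cov y$, then $x\succ_e^\sigma\bar y$ under every strategy that does not replace $x$.
\item It enforces every unanimous comparison that lies on no cycle of $\succ_u$, coincides with unanimity override when $\succ_u$ is acyclic, and satisfies (G1)--(G4).
\item Let $(x,y)$ be a target pair. If $\sigma$ leaves unchanged the initial segment of the default order that ends with the later of $x$ and $y$, then $x\succ_e^\sigma y$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:unanimity}. Part (ii) recovers the known guarantees. Unanimity override fails part (i) by Example~1 and part (iii) by Example~2. Under priority fees, part (iii) says that griefing requires a transaction that outbids at least one of the two victims. It applies to all target pairs, including those in blocks that already contain cycles.

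The segment in part (iii) cannot be shortened to end at $x$. In the four-transaction block of Example~2, any rule that satisfies (G1) reverses $(x,z_a)$ or $(y,z_b)$. Suppose it reverses the first; the other case is symmetric. If the rule follows unanimity, it enforces $(x,z_a)$ when $z_b$ is absent. Injecting $z_b$ behind $x$ is then a successful attack.

Part (iii) offers no protection when the attacker sets the default order. A different list bounds the damage in that case. Say that an execution order \emph{disturbs} $k$ transactions if $k$ is the least number that must be deleted so that no unanimous comparison among the rest is reversed. Let $\varphi(X)$ be the least size of a set $F\subseteq X$ such that $\succ_u$ is acyclic on $X\setminus F$. Every order disturbs at least $\varphi(X)$ transactions.

\begin{proposition}[least disturbance]\label{prop:disturb}
Choose such a set $F$ of size $\varphi(X)$. Run the locking procedure on the list of all unanimous comparisons, with those inside $X\setminus F$ first. This rule satisfies parts (i) and (ii) of Proposition~\ref{prop:unanimity} and disturbs exactly $\varphi(X)$ transactions. After an attack that injects or replaces $f$ transactions, it disturbs at most $\varphi(X)+f$, whatever the default order.
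\end{proposition}
The proof is in Appendix~\ref{app:disturb}. Enforcing covering thus costs nothing by this measure. By contrast, in Example~1 two transactions can make unanimity override disturb at least $k-1$. The set $F$ is a minimum feedback vertex set, which can be found in time $4^{\varphi}\varphi!\,n^{O(1)}$ \citep{chen}. I do not claim part (iii) for this variant.

\subsection{The guarantees of preference locking}

The second rule protects a transaction at its own fee. The protection extends to preferences that other applications oppose.

\begin{proposition}[preference locking]\label{prop:preference}
Preference locking has the following properties.
\begin{enumerate}
\item It satisfies part (i) of Proposition~\ref{prop:unanimity}, (G1), and (G4).
\item It enforces every comparison that lies on no cycle of $\to$. In particular, it enforces $x\to y$ if $x$ is gated above or $y$ is gated below, and it satisfies all applications whenever some order does.
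\item If $U_t(x)>U_t(y)$ and $y\succ_e x$, then some multi-opinion transaction $h$ with $U_t(h)\le U_t(y)$ outbids $x$ and executes before $x$. Hence the rule is default-safe.
\item Suppose that $U_t(x)>U_t(y)$ and $x\succ_e y$ in the baseline. Let $\sigma$ leave in place both $x$ and the sequence of multi-opinion transactions that outbid $x$. If $y$ is not replaced, then $x\succ_e^\sigma y$. If $y$ is replaced, then $x\succ_e^\sigma\bar y$, provided that in the baseline $x$ also executes before every transaction that $a_t$ ranks equal to $y$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:preference}. To read part (iii), consider an auction whose highest bid is multi-opinion. That bid arrives before all lower bids as long as its priority fee exceeds that of every lower multi-opinion bid. The fees of single-opinion bids are irrelevant. Part (iv) says that, apart from the proviso on ties, both griefing and front-running require a multi-opinion transaction that outbids $x$. The attacker can do as it likes with its cheaper transactions.

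The proposition has two restrictions, and both are necessary.

First, part (ii) is narrower than (G2) and (G3), but no default-safe rule satisfies either of those in full. Take the block $\{x,y,z_a\}$ of Example~2, and suppose the attacker cannot interact with $a$ or $b$. The whole block is then both a gated and a bottom-gated region. Each of (G2) and (G3) puts $x$ before $y$, contrary to default-safety.

Second, the proviso on ties is needed by every default-safe rule that enforces covering and all comparisons into transactions that are gated below. Let $0$ be the lowest rank at $a$, and take $h=(0,1)$, $x=(1,0)$, and $y=(0,-)$, in this default order. Since $y$ is gated below, $x\succ_e y$. Now replace $y$ by $\bar y=(0,2)$, still in last position. Covering puts $\bar y$ before $h$, and default-safety puts $h$ before $x$.

\section{The limits of ordering guarantees}\label{sec:limits}

I now show that covering is the boundary of what can be guaranteed, under either requirement of Section~\ref{sec:model}.

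\subsection{Rules that follow unanimity}

Here the boundary can be found for every reach. Write $x\cov_R y$ if $y\in R$, $x\succ_u y$, and no member of $R$ is ranked above $x$ at an application in $T(x)\setminus T(y)$. When $R=\mathbb X$, this is covering.

\begin{proposition}[front-running under unanimity]\label{prop:limit-u}
Let $R$ satisfy (R1)--(R3).
\begin{enumerate}
\item Suppose that $x\succ_u y$ and $y\in R$, but $x\cov_R y$ fails. Under every rule that follows unanimity, the attacker can front-run $x$ in the baseline $\{x,y\}$ with $C=\{y\}$. It deploys one application, replaces $y$, and injects one transaction. The attack succeeds under every default order.
\item There is a rule, depending on $R$, that follows unanimity, enforces covering, and admits no successful attack on any pair with $x\cov_R y$ in any baseline. For $R=\mathbb X$, unanimity locking is such a rule.
\end{enumerate}
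\end{proposition}
The proof is in Appendix~\ref{app:limit-u}. The attack in part (i) creates no cycle. It makes the applications disagree on $x$ and $\bar y$, and adds a transaction $z$ with $\bar y\succ_u z\succ_u x$. Unanimity itself then puts $\bar y$ first, even if $\bar y$ and $z$ pay the lowest fees. The attack therefore works against unanimity override with any fallback, and against any randomized rule that follows unanimity with probability one.

\subsection{Default-safe rules}

For default-safe rules, the attack works in every baseline and needs no replacement.

\begin{proposition}[attacks under default-safety]\label{prop:limit-d}
Let $R=\mathbb X$ satisfy (R1) and (R2), and fix a default-safe rule. Let $x,y$ be transactions in any baseline such that $x\to y$, $x$ does not cover $y$, and $y$ is not gated below.
\begin{enumerate}
\item By setting the default order and injecting at most one transaction, the attacker can make $y$ execute before $x$.
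\item If the rule enforces covering and $x\succ_u y$, it suffices to inject one transaction at the head of the default order. In the baseline $\{x,y\}$, it suffices that this transaction outbid $x$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:limit-d}. Compare part (i) with Proposition~\ref{prop:preference}. If some default-safe rule keeps $x$ ahead of $y$ against all injections and all default orders, even in one particular baseline, then preference locking does so in every block. Part (ii) shows that the price in Proposition~\ref{prop:preference}(iv) is also tight. For these pairs, no default-safe rule that enforces covering can always charge more than outbidding $x$.

These limits are relative to the two requirements. A rule that meets neither can guarantee further pairs, for instance by sorting every block according to one fixed linear extension of covering. For rules that follow unanimity, I have characterized immunity to front-running, and I make no optimality claim about immunity to griefing.

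\section{Conclusion}

A transaction that calls several applications cannot in general be protected against every rival, but it can be protected against every rival it covers. This guarantee can be added to all the guarantees of unanimity override, in polynomial time and without changing the outcome on acyclic blocks.

Beyond covering, a protocol has a choice to make. If it always follows acyclic unanimity, an unrestricted attacker can front-run the remaining unanimous pairs in some blocks without outbidding anyone. If it is willing to override unanimity when applications disagree, it can keep the covering guarantee and give every transaction the protection of its priority fee. Unanimity locking and preference locking implement these two choices.

Two questions remain. The rules take declared interactions as given, and I have not addressed interactions that depend on the execution order. I also do not know whether a single rule can combine the griefing price of Proposition~\ref{prop:unanimity} with the disturbance bound of Proposition~\ref{prop:disturb}, even approximately.

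\appendix

\section{Mathematical appendix}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

\begin{proof}
(i) Let $U_t(z)>U_t(x)$. Then $x$ is not top at $t$, so $t\in T(y)$ and $U_t(y)\le U_t(x)<U_t(z)$.

(ii) If $x\cov y$ and $y\to x$, part (i) gives $y\to y$, which is impossible. So $x\cov y$ implies $x\succ_u y$. Now let $x\cov y\cov z$. Since $x\to y$, part (i) gives $x\to z$. If $x$ is not top at $t\in T(x)$, then $t\in T(y)$ and $U_t(y)\le U_t(x)$. So $y$ is not top at $t$, and hence $t\in T(z)$ and $U_t(z)\le U_t(y)\le U_t(x)$. Thus $x\cov z$. A transitive and irreflexive relation is acyclic.

(iii) The definition of $x\cov y$ requires only that $y$ have certain interactions with certain ranks. An extension retains them.

(iv) If $x$ is single-opinion, its one application is the one that ranks it above $y$. If $x$ is gated above, there is no application at which it is not top.
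\end{proof}

\subsection{Proof of Lemma~\ref{lem:lock}}\label{app:lock}

\begin{proof}
(i) The initial graph is acyclic by Lemma~\ref{lem:cover}(ii), and accepting a comparison closes no cycle. Kahn's algorithm returns a total order that extends the final graph. So covering comparisons and accepted comparisons are enforced. If $(x,y)$ is rejected, $L$ contains a path from $y$ to $x$, and $y\succ_e x$.

(ii) A no-opinion transaction is in no comparison. It can be scheduled at every step, so anything chosen before it outbids it.

(iii) Argue by induction along $E$. Suppose the decisions so far agree, and let $A\subseteq Y\times Y$ be the set of comparisons accepted so far. The graph on $X$ consists of $A$ and the covering comparisons in $X$. Take a path in it between two members of $Y$. Every comparison on the path with an end outside $Y$ is a covering comparison. By transitivity, each maximal excursion outside $Y$ can be replaced by one covering comparison between its two ends in $Y$. So two members of $Y$ are joined by a path in the graph on $X$ exactly when they are joined in the graph on $Y$, and the next decision agrees too.
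\end{proof}

\subsection{Proof of Lemma~\ref{lem:blockers}}\label{app:blockers}

\begin{proof}
If $x$ is not multi-opinion, let $H(x)=\varnothing$. Every comparison out of $x$ is a covering comparison by Lemma~\ref{lem:cover}(iv), so the claims hold.

Let $x_1,\dots,x_m$ be the multi-opinion transactions in default order, and let $P_i=\{x_1,\dots,x_i\}$. Let $L_0$ be the set of covering comparisons in the block, and $L_i$ the graph after the comparisons out of $x_i$ have been considered. Let $B_i$ be the set of transactions other than $x_i$ that have a path to $x_i$ in $L_{i-1}$. Adding comparisons out of $x_i$ does not change which transactions have a path to $x_i$. Therefore
\begin{equation}\label{eq:step}
L_i=L_{i-1}\cup\{(x_i,y): y\in X,\ x_i\to y,\ y\notin B_i\}.
\end{equation}
Define $H(x_i)=B_i\cap P_{i-1}$. Part (i) is immediate.

\emph{Step 1: if $(h,z)\in L_i$, $w\in X$, and $z\cov w$, then $(h,w)\in L_i$.} If $(h,z)\in L_0$, this is transitivity. Otherwise $h=x_j$ for some $j\le i$, with $x_j\to z$ and $z\notin B_j$. By Lemma~\ref{lem:cover}(i), $x_j\to w$. Also $w\notin B_j$, since otherwise the comparison $(z,w)\in L_0$ would put $z$ in $B_j$. By \eqref{eq:step}, $(x_j,w)\in L_j\subseteq L_i$.

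\emph{Step 2: every interior vertex of a shortest path in $L_i$ belongs to $P_i$.} If $z\notin P_i$, all comparisons of $L_i$ leaving $z$ are covering comparisons. So if the path contained consecutive vertices $h,z,w$, Step~1 would give $(h,w)\in L_i$ and a shorter path.

\emph{Step 3: proof of (ii).} Fix $i$. I claim that, for each $j\le i$, the restriction of $L_j$ to $P_i$ is determined by the sequence $(x_1,\dots,x_i)$. This is clear for $j=0$. Suppose it holds for $j-1$. By Step~2, a member of $P_i$ has a path to $x_j$ in $L_{j-1}$ exactly when it has one inside $P_i$. So $B_j\cap P_i$ is determined by the sequence, and by \eqref{eq:step} so is the restriction of $L_j$. At $j=i$ this argument shows that $B_i\cap P_i=H(x_i)$ is determined by the sequence.

\emph{Step 4: proof of (iii).} Let $x_i\to y$. By Lemma~\ref{lem:lock}(i), $y\succ_e x_i$ if and only if $y\in B_i$. If $y$ belongs to $H(x_i)$ or covers a member of it, then $y\in B_i$. Conversely, let $y\in B_i$. If $y\in P_{i-1}$, then $y\in H(x_i)$. Otherwise, take a shortest path from $y$ to $x_i$ in $L_{i-1}$. Its first comparison is a covering comparison $y\cov h$. We cannot have $h=x_i$, because covering is unanimous and $x_i\to y$. So $h$ is an interior vertex, and Step~2 gives $h\in B_i\cap P_{i-1}=H(x_i)$.
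\end{proof}

\subsection{Proof of Proposition~\ref{prop:unanimity}}\label{app:unanimity}

\begin{proof}
(i) Covering is enforced in every block by Lemma~\ref{lem:lock}(i), and $x\cov\bar y$ by Lemma~\ref{lem:cover}(iii).

(ii) The graph $L$ is always contained in $\succ_u$, so a rejected comparison lies on a cycle of $\succ_u$. All other unanimous comparisons are enforced. If $\succ_u$ is acyclic, the final graph equals $\succ_u$, and both rules apply Kahn's algorithm to it. Property (G1) follows from part (i) and Lemma~\ref{lem:cover}(iv). Property (G4) is Lemma~\ref{lem:lock}(ii).

For (G2), I follow the argument of \citet{canidio}. Let $x$ be in a gated region $S$. In any attacked block, every $\succ_u$-predecessor of a member of $S$ is in $S$. A cycle through $x$ would therefore lie within $S$, so there is none. Next, no member of $R$ is ranked above $x$ at any application. Otherwise (R1) would give a single-opinion transaction unanimously above $x$, and injecting a fresh copy would contradict the definition of $S$. Now let $x\succ_u z$. The transaction $\bar z$ keeps the ranks of $z$. If $\bar z\ne z$, then $\bar z\in R$, so none of its added interactions ranks it above $x$. Hence $x\succ_u\bar z$. This comparison lies on no cycle and is enforced.

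For (G3), let $x$ be in a bottom-gated region $S$. Every $\succ_u$-successor of a member of $S$ is in $S$, so $x$ is on no cycle. By (R1), no member of $R$ is ranked below $x$ at any application. Hence $z\succ_u x$ implies $\bar z\succ_u x$, and this comparison is enforced.

(iii) Let $Y$ be the initial segment. In both the baseline and the attacked block, the list begins with the unanimous comparisons inside $Y$, in the same order. By Lemma~\ref{lem:lock}(iii), $(x,y)$ receives the same decision in both. By Lemma~\ref{lem:lock}(i), it is accepted in the baseline. So it is accepted, and enforced, after the attack.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:disturb}}\label{app:disturb}

\begin{proof}
The proofs of parts (i) and (ii) of Proposition~\ref{prop:unanimity} did not use the order of the list, so they apply here. On the block $X\setminus F$, the relation $\succ_u$ is acyclic, and locking accepts every unanimous comparison. By Lemma~\ref{lem:lock}(iii), these comparisons are also accepted on $X$. The order therefore disturbs at most $|F|=\varphi(X)$ transactions, and no order disturbs fewer.

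Deleting $F$ and the $f$ fresh transactions from $X^\sigma$ leaves a subset of $X\setminus F$. Hence $\varphi(X^\sigma)\le\varphi(X)+f$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:preference}}\label{app:preference}

\begin{proof}
(i) This follows from Lemma~\ref{lem:cover}(iii)--(iv) and Lemma~\ref{lem:lock}(i)--(ii).

(ii) Every comparison is either listed or a covering comparison, and $L$ is contained in $\to$. So a comparison that is not enforced was rejected, and lies on a cycle of $\to$. No comparison enters a transaction that is gated above, and none leaves a transaction that is gated below, so neither lies on a cycle. If some order satisfies all applications, $\to$ has no cycle.

(iii) By Lemma~\ref{lem:blockers}(iii), there is $h\in H(x)$ with $h=y$ or $y\cov h$. The transaction $y$ is not top at $t$, so in both cases $t\in T(h)$ and $U_t(h)\le U_t(y)$. By Lemma~\ref{lem:blockers}(i), $h$ outbids $x$ and executes before it. Since $U_t(h)<U_t(x)$, this cannot happen if $x$ outbids everything that $a_t$ ranks below it.

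(iv) By Lemma~\ref{lem:blockers}(ii), $H(x)$ is the same in the baseline and the attacked block. Since $x\succ_e y$, the transaction $y$ neither belongs to $H(x)$ nor covers a member of it. If $y$ is not replaced, Lemma~\ref{lem:blockers}(iii) gives $x\succ_e^\sigma y$.

Suppose that $y$ is replaced and $\bar y\succ_e^\sigma x$. As $\bar y$ is fresh, it is not in $H(x)$, so $\bar y\cov h$ for some $h\in H(x)$. At every $s\in T(y)$ at which $y$ is not top, $\bar y$ is not top either. Hence $s\in T(h)$ and $U_s(h)\le U_s(\bar y)=U_s(y)$. This applies in particular to $s=t$. If $U_t(h)<U_t(y)$, then $y\to h$ and so $y\cov h$, which has been excluded. Thus $U_t(h)=U_t(y)$. But $h$ executes before $x$ in the baseline, contrary to the proviso.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit-u}}\label{app:limit-u}

\begin{proof}
(i) The baseline is acyclic, so $(x,y)$ is a target pair. By assumption, some member of $R$ is ranked above $x$ at an application $b\in T(x)\setminus T(y)$. By (R1), there is $w\in R$ with $T(w)=\{b\}$ and $U_b(w)>U_b(x)$. Take $M,m_1,m_0$ from (R3). Using (R2), let $\bar y$ bundle $y$, $w$, and $m_1$, and let $z$ bundle $w$ and $m_0$. The attacked block is $\{x,\bar y,z\}$. Its three pairs are ranked as follows.
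\begin{itemize}
\item We have $x\to\bar y$ at an application of $y$, and $\bar y\to x$ at $b$. Neither comparison is unanimous.
\item The transactions $\bar y$ and $z$ share only $b$, which is indifferent, and $M$, which prefers $\bar y$. So $\bar y\succ_u z$.
\item The transactions $z$ and $x$ share only $b$. So $z\succ_u x$.
\end{itemize}
The unanimity relation is acyclic, and its only linear extension is $\bar y,z,x$.

(ii) \emph{Step 1: the union of $\cov$ and $\cov_R$ is acyclic.} For each application, let
\[
r_t=\sup\{U_t(z):z\in R,\ t\in T(z)\}\in[-\infty,\infty],
\qquad
v_t(x)=
\begin{cases}
\min\{U_t(x),r_t\} & \text{if } t\in T(x),\\
r_t & \text{otherwise.}
\end{cases}
\]
Let $x\cov y$ or $x\cov_R y$. If $t\in T(x)\cap T(y)$, then $U_t(x)\ge U_t(y)$, so $v_t(x)\ge v_t(y)$. If $t\in T(x)\setminus T(y)$, no member of $R$ is ranked above $x$ at $t$, so $v_t(x)=r_t\ge v_t(y)$. If $t\notin T(x)$, again $v_t(x)=r_t\ge v_t(y)$. Thus no $v_t$ increases along a comparison of the union.

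If in addition $x\in R$, choose $t$ with $U_t(x)>U_t(y)$. Then $v_t(x)=U_t(x)>U_t(y)\ge v_t(y)$. So no cycle of the union passes through a member of $R$. Every $\cov_R$ comparison ends in $R$, so a cycle would consist of covering comparisons alone. Lemma~\ref{lem:cover}(ii) excludes this.

\emph{Step 2: the rule.} Run unanimity locking, but start with $L$ equal to the set of all $\cov$ and $\cov_R$ comparisons in the block. This graph is acyclic by Step~1, so all its comparisons are enforced. It is contained in $\succ_u$, so nothing is rejected when $\succ_u$ is acyclic. Hence the rule follows unanimity. For $R=\mathbb X$ it is unanimity locking.

\emph{Step 3: immunity.} Let $x\cov_R y$, and let $\bar y\in R$ extend $y$. The applications shared by $x$ and $y$ rank $\bar y$ as they rank $y$. Any other application shared by $x$ and $\bar y$ lies in $T(x)\setminus T(y)$, and does not rank $\bar y$ above $x$ because $\bar y\in R$. So $x\succ_u\bar y$. Since $T(x)\setminus T(\bar y)\subseteq T(x)\setminus T(y)$, we get $x\cov_R\bar y$, and this comparison is enforced.
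\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit-d}}\label{app:limit-d}

\begin{proof}
If $y\to x$, put $y$ first in the default order. Default-safety gives $y\succ_e^\sigma x$, which proves (i) in this case. Assume from now on that $x\succ_u y$.

Since $x$ does not cover $y$, it is not top at some $b\in T(x)\setminus T(y)$. Since $y$ is not gated below, it is not bottom at some $t\in T(y)$. By (R1), (R2), and $R=\mathbb X$, the attacker can craft a fresh transaction $h$ with $T(h)=T(y)\cup\{b\}$ and
\[
U_b(h)>U_b(x),\qquad U_t(h)<U_t(y),\qquad U_s(h)=U_s(y)\quad\text{for } s\in T(y)\setminus\{t\}.
\]
Note that $y\cov h$.

(i) Inject $h$, and put $y$ first and $h$ second in the default order. Default-safety for $y$ at $t$ gives $y\succ_e^\sigma h$. As $y$ does not interact with $b$, the transaction $h$ outbids everything that $b$ ranks below it. Default-safety for $h$ at $b$ gives $h\succ_e^\sigma x$. Hence $y\succ_e^\sigma x$.

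(ii) Covering gives $y\succ_e^\sigma h$ under every default order. Default-safety gives $h\succ_e^\sigma x$ as soon as $h$ outbids everything that $b$ ranks below it. This holds if $h$ heads the default order. In the baseline $\{x,y\}$, it holds if $h$ outbids $x$.
\end{proof}

\end{document}
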